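# ONLINE CHANGE-POINT DETECTION IN RKHS: THE MINIMAX DELAY FOR THE REGULARIZED PEARSON DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how quickly a change can be detected when its size is measured by the regularized Pearson divergence in a reproducing kernel Hilbert space (RKHS). Let $s^2/2$ be this divergence, $\kappa$ the ratio of the kernel bound to the regularization parameter, and $L$ the logarithm of the inverse error probabilities. We construct a detector with explicit distribution-free thresholds whose delay is of order

$$\frac{L+\sqrt{\mathcal N_nL}}{s^2}+\frac{L\sqrt\kappa}{s},$$

where $\mathcal N_n$ is an effective dimension that accounts for the reference length $n$. Only boundedness of the kernel is needed, and the reference window need only be as long as this delay. Matching lower bounds, valid for Gaussian, Laplace and Matérn kernels, identify the minimax error exponent up to universal constants for all window lengths. At fixed divergence and confidence, the previous guarantee for Pearson detection required a delay of order $\kappa$ and a reference length of order $\kappa^4$. Here $\sqrt\kappa$ and $\kappa$ suffice, as does $\kappa^{2/3}$ for both.

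## 1 INTRODUCTION

In online change-point detection (CPD), one monitors a stream and must react soon after its distribution changes, while rarely reacting otherwise. For known distributions, the best achievable delay is classical (Lorden, 1971). For unknown distributions, it depends on how the change is measured and on how much nominal data has been seen.

Kernel detectors usually measure the change by the maximum mean discrepancy (MMD) (Gretton et al., 2012). Kalinke & Gavioli-Akilagun (2025) obtain a delay of order $L/\mathrm{MMD}^2$ and show that it is nearly minimax in that metric. The MMD, however, is small for changes along directions in which nominal data vary little, even when such changes are easy to detect. The regularized Pearson divergence corrects this by weighting each direction with its inverse regularized second moment.

Anonymous (2027) gave non-asymptotic guarantees for a sliding-window detector built on the plug-in estimate of this divergence. With reference length $n$ and test length $m$, their Theorems 4.1 and 4.2 bound the miss probability and the delay tail. The exponent in those bounds is at most of order

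$$\min\{ms^2/\kappa,\ ns^2/\kappa^4\},\tag{1}$$

and they assume $n\gtrsim\kappa^2$. Since $s^2/\kappa\le\mathrm{MMD}^2$ for a normalized kernel, these bounds cannot show any advantage of the Pearson weighting over the MMD.

More is known for two-sample testing, where regularized kernel tests attain minimax separation rates over smoothness classes (Hagrass et al., 2024; Li & Yuan, 2026). The recent power criterion of Hagrass & Sriperumbudur (2026, Theorem 3.3) requires a sample size proportional to $1/\beta$ for miss probability $\beta$. It also assumes comparable sample sizes, a reference covariance that dominates both populations, and of order $\kappa\log(\kappa/\beta)$ observations to estimate that covariance. Lacroix et al. (2026) prove exponential bounds for a spectrally truncated statistic, under the null and with eigengap conditions. Monitoring calls for exponentially small errors of both kinds, very unequal windows, and a metric learned from nominal data alone. Unequal samples and small error probabilities have been studied for discrete distributions in total variation (Bhattacharya & Valiant, 2015; Diakonikolas et al., 2021), by methods that rely on symbol counts.

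We obtain such guarantees for every bounded kernel. We keep the model and the divergence of Anonymous (2027) but modify the statistic, for a reason given in Section 4.3. The contributions are the following.

- **Detection guarantees.** We replace (1) by
$$\min\{\bar ms^2,\ \bar m^2s^4/\mathcal N_n,\ \bar ms/\sqrt\kappa\},\qquad \bar m=\min\{n,m\}.$$
No condition links $n$ to the regularization, and the post-change law is arbitrary.
- **Matching lower bounds.** No test achieves a larger exponent, up to universal constants, uniformly over changes with given divergence and effective dimension. This yields the minimax delay at high confidence.
- **Explicit calibration.** The threshold $\log(2\gamma)$ guarantees an average run length of at least $\gamma$. No test-window length has to be chosen, and adapting to the regularization adds only $O(\log\log\kappa)$ to $L$.

## 2 ONLINE CPD WITH A SELF-NORMALIZED PEARSON STATISTIC

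### 2.1 Problem statement

The observations $Z_1,Z_2,\ldots\in\mathcal X\subseteq\mathbb R^p$ are independent, with law $P$ up to an unknown time $t_0$ and law $Q$ afterwards. Both laws are unknown. A detector raises an alarm at a stopping time $\tau$, and its delay is $D:=(\tau-t_0-1)_+$. We write $\mathbb P_\infty,\mathbb E_\infty$ when there is no change. False alarms are measured by the average run length (ARL) $\mathbb E_\infty[\tau]$ or by the uniform false-alarm probability (UFAP) $\mathbb P_\infty(\tau<\infty)$.

**Assumption 2.1.** *The kernel $k$ is continuous and positive definite, with $k(z,z)\le K$ for all $z$.*

Let $\mathcal H$ be its RKHS and $\phi(z):=k(\cdot,z)$. Fix $0<\rho\le K$ and set

$$\kappa:=K/\rho,\qquad \Delta:=\mathbb E_Q\phi-\mathbb E_P\phi,\qquad T_P:=\mathbb E_P[\phi\otimes\phi],\qquad A:=T_P+\rho I.$$

The regularized Pearson divergence is $\chi^2_\rho(P|Q)=s^2/2$, where

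$$s^2:=\langle\Delta,A^{-1}\Delta\rangle=\sup_{f\in\mathcal H}\big\{2\langle f,\Delta\rangle-\mathbb E_Pf^2-\rho\|f\|^2\big\}\le4\kappa.\tag{2}$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T_P$ sum to at most $K$. Define the effective dimension and its finite-reference version by

$$\mathcal N:=\sum_j\min\{\lambda_j/\rho,\,1\}^2,\qquad \mathcal N_n:=\sum_j\min\{\lambda_j/\rho,\ 1\vee\kappa/n\}^2.$$

Then $\mathcal N_n=\mathcal N$ for $n\ge\kappa$, and the inequality $\min\{u,1\}^2\le u$ gives

$$\mathcal N\le\kappa,\qquad \mathcal N_n\le(1\vee\kappa/n)^2(\mathcal N\wedge n).\tag{3}$$

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

### 2.2 Self-normalized Pearson statistic

Consider a reference window $X_{1:n}$ and a test window $Y_{1:m}$, with $n\ge4$ and $m\ge2$. Put $\bar m:=n\wedge m$ and $\ell:=\lfloor\min\{n/4,m/2\}\rfloor\ge\bar m/8$. The statistic has a depth parameter $J\in\{1,2,\ldots,\infty\}$ and is built in three steps.

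**Metric.** For each integer $1\le j\le J\wedge(n/4)$, fix $2j$ disjoint groups of $\lfloor n/(4j)\rfloor$ indices in $\{2\ell+1,\ldots,n\}$. Let $\mathcal S_j$ be the family of unions of $j$ of these groups. It has at most $4^j$ members, each of size at least $n/8$. For $S\in\mathcal S_j$, define

$$\hat A_S:=\rho I+\frac1{|S|}\sum_{i\in S}\phi(X_i)\otimes\phi(X_i),\qquad k_S(z,z'):=\langle\phi(z),\hat A_S^{-1}\phi(z')\rangle.$$

In terms of the Gram matrix $\mathbf K$ of $(X_i)_{i\in S}$ and the vector $\mathbf k(z):=(k(X_i,z))_{i\in S}$,

$$\rho\,k_S(z,z')=k(z,z')-\mathbf k(z)^\top(\mathbf K+|S|\rho I)^{-1}\mathbf k(z').$$

**Witness.** Add a quadratic correction to this kernel and fit a witness function on the first $\ell$ pairs:

$$h_S:=k_S+\frac{k_S^2}{\kappa},\qquad \hat f_S:=\frac1\ell\sum_{i=1}^\ell\big[h_S(Y_i,\cdot)-h_S(X_i,\cdot)\big].\tag{4}$$

Without the correction, $\hat f_S$ is the maximizer of an empirical version of (2).

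**Score.** Evaluate $W_i:=\hat f_S(Y_{\ell+i})-\hat f_S(X_{\ell+i})$ for $1\le i\le\ell$, and set

$$\Lambda_S:=\frac{(\sum_iW_i)_+^2}{2\sum_iW_i^2},\qquad \Lambda:=\max_j\max_{S\in\mathcal S_j}\{\Lambda_S-j\log8\}.\tag{5}$$

We take $0/0=0$, and $\Lambda=-\infty$ if $n<4$ or $m<2$.

Testing a fitted witness on held-out data follows Kübler et al. (2022) and the cross-MMD test of Shekhar et al. (2022). Two further features matter here. The quadratic correction turns any large post-change variance into additional signal. The maximum over groups, inspired by median-of-means estimation, prevents a few reference points from masking the direction of the change.

### 2.3 Stopping rule

Fix a maximal reference length $n$, possibly infinite. At time $t$, consider every $m\in\{2,4,8,\ldots\}$ that divides $t$ and satisfies $2m<t$. The test window is $Z_{t-m+1},\ldots,Z_t$. The reference window consists of the last $\min\{n,t-2m\}$ observations up to time $t-2m$. The alarm time $\tau$ is the first $t$ at which one of the resulting statistics $\Lambda$ exceeds a threshold $\nu_t\ge0$, nondecreasing in $t$. Geometric grids of windows go back to Lai (1995).

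## 3 FALSE-ALARM CONTROL

Under the null, the scores $W_i$ are conditionally symmetric, so the classical bound for self-normalized sums applies (Efron, 1969). Proofs are in Appendix A.2.

**Theorem 3.1.** *If both windows are drawn from the same law, then $\mathbb P(\Lambda>\nu)\le e^{-\nu}$ for every $\nu\ge0$.*

**Corollary 3.1** (ARL and UFAP control)**.** *For $\gamma\ge1$, the threshold $\nu_t=\log(2\gamma)$ gives $\mathbb P_\infty(\tau\le t)\le t/(2\gamma)$ and $\mathbb E_\infty[\tau]\ge\gamma$. For $\alpha\in(0,1)$, the threshold $\nu_t=\log(t^2/\alpha)$ gives $\mathbb P_\infty(\tau<\infty)\le\alpha$.*

## 4 MISS-DETECTION PROBABILITY AND DETECTION DELAY

Assume $s>0$. Performance after the change is governed by the exponent

$$\mathcal E(n,m):=\min\Big\{\bar ms^2,\ \frac{\bar m^2s^4}{\mathcal N_n},\ \frac{\bar ms}{\sqrt\kappa}\Big\}.\tag{6}$$

The first term is the exponent for a change in a known direction. The second reflects the search for the direction. The third reflects changes carried by rare events. Proofs are in Appendices A.3 and A.4.

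### 4.1 Miss-detection probability

**Theorem 4.1** (Per-time miss probability)**.** *Under Assumption 2.1, let $X_{1:n}\sim P$ and $Y_{1:m}\sim Q$ be independent i.i.d. samples. If $0\le\nu\le c\,\mathcal E(n,m)$, then*

$$\mathbb P(\Lambda\le\nu)\le Ce^{-c\,\mathcal E(n,m)}+e^{-\max\{J,\,n/\kappa\}}.\tag{7}$$

The last term vanishes for $J=\infty$. Already with $J=1$, the exponent in (7) is at least a constant times (1) whenever (1) exceeds one. This follows from $\mathcal N_n\le\kappa^2$ and $s\le2\sqrt\kappa$.

The gain is polynomial in $\kappa$. For $s$ of order one, (1) is informative only if $m\gtrsim\kappa$ and $n\gtrsim\kappa^4$. By (3), the bound (7) is informative as soon as $\bar m\gtrsim\sqrt\kappa+\kappa/\sqrt n$.

### 4.2 Detection delay

**Theorem 4.2** (Detection-delay tail)**.** *Under Assumption 2.1, consider the rule of Section 2.3 and let $n_0:=n\wedge t_0$. For every $d>0$ such that $\nu_{2t_0}\le c\,\mathcal E(n_0,d)$,*

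$$\mathbb P(D>d)\le Ce^{-c\,\mathcal E(n_0,d)}+e^{-\max\{J,\,n_0/(2\kappa)\}}.$$

**Corollary 4.1** (Operational delay bound)**.** *Let $\beta\in(0,1)$, $L:=\nu_{2t_0}+\log(e/\beta)$, and*

$$d^*:=\frac{L+\sqrt{\mathcal N_{n_0}L}}{s^2}+\frac{L\sqrt\kappa}{s}.\tag{8}$$

*If $n_0\ge Cd^*$ and $\max\{J,n_0/(2\kappa)\}\ge\log(2/\beta)$, then $D\le Cd^*$ with probability at least $1-\beta$.*

For $\rho=K$ we have $\kappa=1$ and $s^2\ge\|\Delta\|^2/(2K)$, so $d^*\le CKL/\|\Delta\|^2$, and $J=1$ suffices. The MMD delay bound of Kalinke & Gavioli-Akilagun (2025) is therefore one endpoint of (8), although their detector is much cheaper to run. Section 5 shows how a smaller $\rho$ improves on it polynomially.

### 4.3 Minimax optimality

The lower bounds require a kernel that can separate many points.

**Assumption 4.1.** *For every $M$, there are $z_1,\ldots,z_M\in\mathcal X$ whose Gram matrix has its spectrum in $[K/2,2K]$.*

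Every translation-invariant kernel on $\mathbb R^p$ that vanishes at infinity and has $k(z,z)=K$ qualifies, by taking the points far apart.

Let $\mathcal C(s_0,N)$ be the class of pairs $(P,Q)$ with $Q\ll P$, $s\ge s_0$ and $\mathcal N\le N$. Put $N_n:=(1\vee\kappa/n)^2(N\wedge n)$. Let $\mathcal E^*=\mathcal E^*(n,m)$ be (6) with $(s_0,N_n)$ in place of $(s,\mathcal N_n)$. By (3), $\mathcal E\ge\mathcal E^*$ throughout the class.

**Theorem 4.3** (Lower bounds)**.** *Under Assumptions 2.1 and 4.1, let $2\le N\le\kappa$ and $0<s_0\le\sqrt\kappa/8$. For any test based on $X_{1:n}$ and $Y_{1:m}$, let $\alpha$ be its worst false-alarm probability over all $P=Q$, and $\beta$ its worst miss probability over $\mathcal C(s_0,N)$. Then:*

*(a) $\max\{\alpha,\beta\}\ge ce^{-C\mathcal E^*}$.*

*(b) If $\alpha\le1/4$ and $m\le n$, then $\beta\ge ce^{-C\mathcal E^*}$.*

*(c) If $\beta\le1/4$, then $\alpha\ge\kappa^{-C(1+\mathcal E^*)}$. If moreover $\bar ms_0/\sqrt\kappa\ge C(1+\mathcal E^*)$, then $\alpha\ge ce^{-C\mathcal E^*}$.*

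Combine (a) with Theorems 3.1 and 4.1, taking $J=\infty$ and $\nu=c\,\mathcal E^*$. For all $n$ and $m$, this gives

$$ce^{-C\mathcal E^*(n,m)}\le\inf_{\text{tests}}\max\{\alpha,\beta\}\le Ce^{-c\,\mathcal E^*(n,m)}.$$

**Corollary 4.2** (Minimax delay)**.** *In the setting of Theorem 4.3, let $\beta\le c$. Let $d_\beta$ be (8) with $L=\log(1/\beta)$ and with $(s_0,N_{t_0})$ in place of $(s,\mathcal N_{n_0})$.*

*(a) Suppose that a stopping rule satisfies $\mathbb P(D>d)\le\beta$ throughout $\mathcal C(s_0,N)$, for an integer $d\ge0$. If $\mathbb P_\infty(\tau\le2t_0)\le1/4$ for every $P$, then $d+1\ge\min\{t_0,c\,d_\beta\}$. If its UFAP is at most $\beta$ for every $P$, then also $t_0\ge c\,d_\beta$.*

*(b) Suppose that $t_0\ge Cd_\beta$. The rule of Section 2.3, with $n=\infty$ and $J\ge\log(2/\beta)$, satisfies $\mathbb P(D>Cd_\beta)\le\beta$ throughout the class. This holds with UFAP calibration whenever $\beta\le\alpha/t_0$, and with ARL calibration whenever $\beta\le1/\gamma$.*

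The rule in (b) meets the first false-alarm condition of (a) when $\alpha\le1/4$, or when $t_0\le\gamma/4$. In these ranges its delay is minimax up to a universal factor.

Assumption 4.1 also explains why the plug-in statistic was modified. Let $P=Q$ be uniform on $M$ separated points. As $M\to\infty$, all $n+m$ observations are distinct with probability tending to one. Inequality (A.5) below then shows that the plug-in estimate of $s^2$ is at least $\kappa/(2m)$. A deterministic threshold valid for all $P$ must be at least this large, so it lies below $s^2$ only if $m>\kappa/(2s^2)$.

## 5 DETECTOR-TUNING GUIDELINES

**Reference window $n$.** For $n<\kappa$, the dimension term of the delay can be as large as $\kappa\sqrt{L/n}/s^2$. It stops improving at $n=\kappa$. Detection remains possible with far fewer reference observations than are needed to estimate $A^{-1}$.

**Depth $J$.** Each statistic requires $O(4^J)$ kernel matrix inversions. The choice $J=1$ suffices if $n_0\ge2\kappa\log(2/\beta)$. For shorter references, $J=\lceil\log(2/\beta)\rceil$ suffices, at a cost polynomial in $1/\beta$.

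**Regularization $\rho$.** One can run a copy of the detector for each $\rho_i=2^{-i}K$, down to the smallest value of interest, with threshold $\nu_t+\log((i+1)(i+2))$. Since $\sum_{i\ge0}1/((i+1)(i+2))=1$, Corollary 3.1 still holds. Rounding $\rho$ down to this grid does not decrease $s$, at most doubles $\kappa$, and at most quadruples $\mathcal N_n$. With $J\ge\log(2/\beta)$, Corollary 4.1 therefore applies to every $\rho$ in the range, after adding $2\log(3+\log_2\kappa)$ to $L$.

As an example, take $K=1$ and $\lambda_j\le j^{-b}$ with $b>1$. Suppose that $dQ/dP-1=\sum_ju_je_j$, where the $e_j$ are the $L^2(P)$-orthonormal eigenfunctions of the kernel. Assume $\sum_ju_j^2=\varepsilon$ and $\sum_ju_j^2\lambda_j^{-2\theta}\le1$ for some $\theta>0$. At $\rho=(\varepsilon/2)^{1/(2\theta)}$,

$$s^2=\sum_j\frac{\lambda_ju_j^2}{\lambda_j+\rho}\ge\frac{\varepsilon-\rho^{2\theta}}2=\frac\varepsilon4,\qquad \mathcal N\le2\rho^{-1/b}.$$

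For $n_0\ge\kappa$, the delay (8) is then at most

$$L\varepsilon^{-1}+\sqrt L\,\varepsilon^{-1-1/(4\theta b)}+L\,\varepsilon^{-1/2-1/(4\theta)},$$

up to a factor depending on $\theta$. The same assumptions only guarantee $\|\Delta\|^2\ge\varepsilon^{1+1/(2\theta)}$, for which the MMD bound is $L\varepsilon^{-1-1/(2\theta)}$.

## 6 CONCLUSION AND PERSPECTIVES

The exponent (6) describes, up to universal constants, how detectable a change of given regularized Pearson divergence is. It is attained by an explicit detector with distribution-free thresholds. Three questions remain.

**Very unequal error levels.** Suppose that $\beta$ is fixed, the false-alarm level tends to zero, and the rare-event term of (6) is active. Theorem 4.3(c) then leaves a gap of a factor $\log\kappa$ in the exponent.

**Computation.** For short references, we do not know whether the same guarantee is achievable at a cost polynomial in $\log(1/\beta)$.

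**Constants.** The false-alarm thresholds are explicit, but the constants in the delay bounds have not been optimized, and no experiments are reported.

## A APPENDICES

### A.1 Standard Inequalities

We use three published results.

**Bernstein's inequality.** Let $\zeta_i$ be independent centered real variables with $|\zeta_i|\le b$ and total variance at most $v$. With probability at least $1-e^{-x}$, $\sum_i\zeta_i\le\sqrt{2vx}+bx$.

**Talagrand's inequality** (Bousquet, 2002). Let $\zeta_i$ be i.i.d. centered elements of a separable Hilbert space, with $\|\zeta_i\|\le b$ and $\sum_i\mathbb E\langle u,\zeta_i\rangle^2\le v$ for all unit vectors $u$. With probability at least $1-e^{-x}$,

$$\Big\|\sum_i\zeta_i\Big\|\le2\,\mathbb E\Big\|\sum_i\zeta_i\Big\|+\sqrt{2vx}+2bx.$$

**Lieb's inequality** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Z$,

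$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).$$

Below, $\lambda_j(M)$ denotes the $j$-th largest eigenvalue of $M$.

### A.2 Proofs for False-Alarm Control

*Proof of Theorem 3.1.* Fix $S$. Given $\hat f_S$, the $W_i$ are independent and symmetric. Condition also on their absolute values and apply Hoeffding's inequality to their signs. This gives $\mathbb P(\Lambda_S>y)\le e^{-y}$ for $y\ge0$. Hence $\mathbb P(\Lambda>\nu)\le\sum_{j\ge1}4^j8^{-j}e^{-\nu}=e^{-\nu}$. □

*Proof of Corollary 3.1.* At most $\sum_{a\ge1}t2^{-a}=t$ statistics are computed up to time $t$. With $\nu_t=\log(2\gamma)$, a union bound gives $\mathbb P_\infty(\tau\le t)\le t/(2\gamma)$. Therefore $\mathbb E_\infty\tau\ge\sum_{t\ge0}(1-t/(2\gamma))_+\ge\gamma$.

With $\nu_t=\log(t^2/\alpha)$, the union bound gives $\sum_{a\ge1}\sum_{i\ge1}\alpha(i2^a)^{-2}=\alpha\pi^2/18\le\alpha$. □

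### A.3 Proofs for Miss-Detection Probability and Detection Delay

For short references, $\hat A_S$ need not be close to $A$. We show instead that it reduces the nominal noise enough (Lemma A.2) and that some $S$ preserves the signal (Lemma A.3). Lemma A.4 controls the post-change noise, and Lemma A.5 analyzes the score for a fixed metric.

#### A.3.1 Bounds on the reference metric

The first lemma applies the matrix Chernoff method of Tropp (2012) on an exterior power. Related bounds for sums of eigenvalues are due to Huang (2018).

**Lemma A.1.** *Let $(U_i)$ be a finite adapted sequence of positive semidefinite $r\times r$ matrices with $\operatorname{tr}U_i\le R$, and let $M:=\sum_i(\frac12\mathbb E_{i-1}U_i-U_i)$. For $1\le j\le r$ and $y>0$, with probability at least $1-e^{-y}$,*

$$\lambda_j(M)\le R\,[\log(er/j)+y/j].$$

*Proof.* Let $U^{[j]}$ be the $j$-th additive compound of a symmetric matrix $U$. It is the restriction to $\wedge^j\mathbb R^r$ of the sum of $I\otimes\cdots\otimes U\otimes\cdots\otimes I$ over the $j$ positions of $U$. It is linear in $U$, and its eigenvalues are the sums of $j$ eigenvalues of $U$ with distinct indices.

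Thus $Z_i:=U_i^{[j]}/R$ satisfies $0\preceq Z_i\preceq I$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\log\mathbb E_{i-1}e^{-Z_i}\preceq\mathbb E_{i-1}e^{-Z_i}-I\preceq-\tfrac12\mathbb E_{i-1}Z_i.$$

Apply Lieb's inequality conditionally, one index at a time, and use the monotonicity of the trace exponential. This gives $\mathbb E\operatorname{tr}\exp(M^{[j]}/R)\le\binom rj\le(er/j)^j$. The trace is at least $\exp(j\lambda_j(M)/R)$, so Markov's inequality concludes the proof. □

For a law $P'$, write $B_{P'}:=\hat A_S^{-1/2}T_{P'}\hat A_S^{-1/2}$.

**Lemma A.2.** *Fix $S$ with $|S|\ge n/8$, and let $y\ge1$. With probability at least $1-e^{-y}$,*

$$y\|B_P\|_{\rm op}+\sqrt y\,\|B_P\|_{\rm HS}\le C\big(y+\sqrt{\mathcal N_ny}+\kappa y^2/n\big).$$

*Proof.* Split $T_P=T_>+T_\le$ spectrally at the level $\rho(1\vee\kappa/n)$, and let $r$ be the rank of $T_>$. Then

$$(1\vee\kappa/n)^2\,r\le\mathcal N_n.\tag{A.1}$$

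Since $\hat A_S\succeq\rho I$, the contribution of $T_\le$ to $B_P$ has operator norm at most $1\vee\kappa/n$ and Hilbert–Schmidt norm at most $\sqrt{\mathcal N_n}$. It therefore satisfies the claimed bound, and we may assume $r\ge1$.

Write $T_>=FF^*$ with $F:\mathbb R^r\to\mathcal H$. The contribution of $T_>$ has the same nonzero eigenvalues as $F^*\hat A_S^{-1}F$. Put $n':=|S|$ and $\eta:=\kappa/n'\le8\kappa/n$, and list the features indexed by $S$ as $\phi_1,\ldots,\phi_{n'}$. Define

$$V_i:=n'\rho I+\sum_{l\le i}\phi_l\otimes\phi_l,\qquad G_i:=F^*V_i^{-1}F,\qquad v_i:=F^*V_{i-1}^{-1}\phi_i,$$

and $a_i:=\langle\phi_i,V_{i-1}^{-1}\phi_i\rangle\le\eta$. The Sherman–Morrison formula, the Cauchy–Schwarz inequality, and $T_P\succeq FF^*$ give, respectively,

$$G_i=G_{i-1}-\frac{v_iv_i^\top}{1+a_i},\qquad v_iv_i^\top\preceq\eta\,G_{i-1},\qquad \mathbb E_{i-1}v_iv_i^\top\succeq G_{i-1}^2.\tag{A.2}$$

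Fix $j\le r$, and set

$$t:=1+\eta\,[\log(er/j)+1+y/j],\qquad \epsilon:=t/n',$$
$$H_i:=\epsilon(G_i+\epsilon I)^{-1},\qquad U_i:=H_{i-1}v_iv_i^\top H_{i-1}.$$

The $H_i$ are positive and nondecreasing. We use the three relations in (A.2) in turn.

First, $(B-Z)^{-1}\succeq B^{-1}+B^{-1}ZB^{-1}$ whenever $0\preceq Z\prec B$. Hence $U_i\preceq\epsilon(1+\eta)(H_i-H_{i-1})$. As $t\ge1+\eta$, summing gives $\sum_iU_i\preceq\epsilon tH_{n'}$.

Second, $U_i\preceq\eta\epsilon^2G_{i-1}(G_{i-1}+\epsilon I)^{-2}\preceq(\eta\epsilon/4)I$. Since $U_i$ has rank at most one, $\operatorname{tr}U_i\le\eta\epsilon/4$.

Third, $H_iG_i=\epsilon(I-H_i)$, so $\mathbb E_{i-1}U_i\succeq\epsilon^2(I-H_{i-1})^2\succeq\epsilon^2(I-2H_{n'})$.

The matrix $M$ of Lemma A.1 thus satisfies $M\succeq\epsilon t(\frac12I-2H_{n'})$. That lemma, applied at level $y+j$, gives $\lambda_j(M)\le\epsilon t/4$ with probability at least $1-e^{-y-j}$. On this event,

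$$\frac12-\frac{2\epsilon}{\lambda_j(G_{n'})+\epsilon}\le\frac14,\qquad\text{that is,}\qquad\lambda_j(G_{n'})\le7\epsilon.$$

Now $F^*\hat A_S^{-1}F=n'G_{n'}$ and $\sum_{j\ge1}e^{-j}\le1$. So, with probability at least $1-e^{-y}$,

$$\lambda_j(F^*\hat A_S^{-1}F)\le7+7\eta\,[2+\log(r/j)+y/j]\qquad\text{for all }j\le r.$$

Since $\sum_{j\le r}\log^2(r/j)\le2r$, the Hilbert–Schmidt norm of this matrix is at most $C[(1+\eta)\sqrt r+\eta y]$. Since $\log r=\log y+\log(r/y)\le y+\sqrt{r/y}$, its operator norm is at most $C[1+\eta y+\eta\sqrt{r/y}]$. The claim follows from (A.1). □

**Lemma A.3.** *With probability at least $1-e^{-j}$, some $S\in\mathcal S_j$ satisfies $\langle\Delta,\hat A_S^{-1}\Delta\rangle\ge s^2/12$. For $j=1$, this probability is also at least $1-e^{-n/\kappa}$.*

*Proof.* Let $f:=A^{-1}\Delta/s$. Then $\langle f,\Delta\rangle=s$ and $\mathbb E_Pf^2+\rho\|f\|^2=1$, so $f^2\le\kappa$ pointwise. Call a group bad if its average of $f(X_i)^2$ exceeds $11$. If $S$ contains no bad group, then $\langle f,\hat A_Sf\rangle\le12$, and Cauchy–Schwarz gives $s^2\le12\langle\Delta,\hat A_S^{-1}\Delta\rangle$.

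The groups are independent, and each is bad with probability at most $1/11$. Hence at least $j$ of the $2j$ groups are bad with probability at most $(4/11)^j\le e^{-j}$.

For $j=1$, a group has size $g\ge n/8$, and $\mathbb E_Pe^{f^2/\kappa}\le1+(e-1)/\kappa$. It is therefore bad with probability at most $e^{-(12-e)g/\kappa}\le e^{-n/\kappa}$. □

#### A.3.2 Effect of the quadratic correction

Fix $S$ and treat $\hat A_S$ as deterministic. Let $g(z):=\hat A_S^{-1/2}\phi(z)$, so that $\|g(z)\|^2\le\kappa$. A feature map for $h_S$ is

$$\psi(z):=\big(g(z),\ \kappa^{-1/2}g(z)\otimes g(z)\big)\in\mathcal H\oplus\mathrm{HS}(\mathcal H).$$

For independent $X\sim P$ and $Y\sim Q$, let $\xi:=\psi(Y)-\psi(X)$, $\mu:=\mathbb E\xi$ and $\Sigma:=\mathbb E[\xi\otimes\xi]$.

**Lemma A.4.** *We have $\|\xi\|^2\le8\kappa$ and $\|\mu\|^2\ge\langle\Delta,\hat A_S^{-1}\Delta\rangle$. In both the operator and the Hilbert–Schmidt norm,*

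$$\|\Sigma\|\le8\|B_P\|+4\sqrt\kappa\,\|\mu\|.$$

*Proof.* The first claim follows from $\|\psi\|^2\le2\kappa$. The second follows from

$$\|\mu\|^2=\langle\Delta,\hat A_S^{-1}\Delta\rangle+\kappa^{-1}\|B_Q-B_P\|_{\rm HS}^2.\tag{A.3}$$

For $P'\in\{P,Q\}$, let $\Gamma_{P'}:=\mathbb E_{P'}[\psi\otimes\psi]$. Since $|k_S|\le\kappa$, we have $|h_S|\le2|k_S|$. For independent $Z,Z'\sim P'$, it follows that

$$\|\Gamma_{P'}\|_{\rm HS}^2=\mathbb E\,h_S(Z,Z')^2\le4\,\mathbb E\,k_S(Z,Z')^2=4\|B_{P'}\|_{\rm HS}^2.$$

For any $(u,M)\in\mathcal H\oplus\mathrm{HS}(\mathcal H)$, the bound $\|g\|^2\le\kappa$ gives

$$\mathbb E_{P'}\langle(u,M),\psi\rangle^2\le2\,\mathbb E_{P'}\langle u,g\rangle^2+2\,\mathbb E_{P'}\|Mg\|^2\le2\|B_{P'}\|_{\rm op}\big(\|u\|^2+\|M\|_{\rm HS}^2\big).$$

Thus $\|\Gamma_{P'}\|\le2\|B_{P'}\|$ in both norms. Finally, $0\preceq\Sigma\preceq2(\Gamma_P+\Gamma_Q)$, and (A.3) gives $\|B_Q\|\le\|B_P\|+\sqrt\kappa\|\mu\|$. □

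#### A.3.3 Power of the self-normalized score

The scales in the next condition are those of the U-statistic inequality of Giné et al. (2000). We argue directly, because the denominator of the score must also be controlled.

**Lemma A.5.** *There is a universal $\delta>0$ with the following property. Let $\xi_1,\ldots,\xi_{2\ell}$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le R$, mean $\mu\neq0$, and $\Sigma=\mathbb E[\xi_1\otimes\xi_1]$. Let $W_i:=\langle\xi_{\ell+i},\frac1\ell\sum_{l\le\ell}\xi_l\rangle$ for $i\le\ell$. If $x\ge1$ and*

$$\frac{x\|\Sigma\|_{\rm op}+\sqrt x\,\|\Sigma\|_{\rm HS}}\ell+\frac{R^2x^2}{\ell^2}\le\delta^2\|\mu\|^2,\tag{A.4}$$

*then $(\sum_iW_i)_+^2/(2\sum_iW_i^2)\ge4x$ with probability at least $1-7e^{-x}$.*

*Proof.* By scaling, assume $\|\mu\|=1$. Take $\delta\le1/2$; the constants $C$ below do not depend on $\delta$. Put $b:=\delta\ell/x$ and $\zeta:=\frac1\ell\sum_{l\le\ell}(\xi_l-\mu)$. Condition (A.4) gives

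$$R\le b,\qquad\|\Sigma\|_{\rm op}\le\delta^2\ell/x,\qquad\|\Sigma\|_{\rm HS}^2\le\delta^4\ell^2/x.$$

Given $\zeta$, the $W_i$ are i.i.d., with mean $w:=1+\langle\zeta,\mu\rangle$ and second moment $v:=\|\Sigma^{1/2}(\mu+\zeta)\|^2$.

**Bound on $w$.** By Bernstein's inequality, with probability at least $1-e^{-x}$,

$$w\ge1-\sqrt{2\|\Sigma\|_{\rm op}x/\ell}-2Rx/\ell\ge1-4\delta.$$

**Bound on $v$.** We have $\mathbb E\|\Sigma^{1/2}\zeta\|^2\le\|\Sigma\|_{\rm HS}^2/\ell$. Moreover, $\Sigma^{1/2}\zeta$ has variance at most $\|\Sigma\|_{\rm op}^2/\ell$ in every unit direction. By Talagrand's inequality, with probability at least $1-e^{-x}$,

$$\|\Sigma^{1/2}\zeta\|\le C\Big(\frac{\|\Sigma\|_{\rm HS}}{\sqrt\ell}+\|\Sigma\|_{\rm op}\sqrt{\frac x\ell}+\|\Sigma\|_{\rm op}^{1/2}\frac{Rx}\ell\Big)\le C\delta^2\sqrt{\ell/x}.$$

Together with $\|\Sigma^{1/2}\mu\|^2\le\delta^2\ell/x$, this gives $v\le C\delta^2\ell/x$.

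**Bound on $\max_i|W_i|$.** Fix $i$, write $\xi':=\xi_{\ell+i}$, and set $\theta:=x/b$. Given $\xi'$, the variable $\theta\langle\xi',\zeta\rangle$ is a sum of independent centered terms, each bounded by $2\theta R^2/\ell\le2\delta\le1$. Their total variance is at most $u:=\theta^2\langle\xi',\Sigma\xi'\rangle/\ell$, and

$$u\le x^2\|\Sigma\|_{\rm op}/\ell\le x,\qquad\mathbb Eu=\theta^2\|\Sigma\|_{\rm HS}^2/\ell\le x^3/\ell.$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E\big[\cosh(\theta\langle\xi',\zeta\rangle)-1\big]\le\mathbb E[e^u-1]\le e^x\,\mathbb Eu\le x^3e^x/\ell.$$

Markov's inequality and a union bound over $i$ now give

$$\mathbb P\Big(\max_i|\langle\xi_{\ell+i},\zeta\rangle|>5b\Big)\le\frac{x^3e^x}{\cosh(5x)-1}\le3e^{-x}.$$

Since $|\langle\xi_{\ell+i},\mu\rangle|\le b$, we have $\max_i|W_i|\le6b$ outside this event.

**Conclusion.** Let $\bar W_i$ be $W_i$ clipped to $[-6b,6b]$, so that $|W_i-\bar W_i|\le W_i^2/(6b)$. Condition on a value of $\zeta$ for which the bounds on $w$ and $v$ hold. Two applications of Bernstein's inequality show that, with conditional probability at least $1-2e^{-x}$,

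$$\sum_i\bar W_i\ge\ell\Big(w-\frac v{6b}\Big)-\sqrt{2\ell vx}-12bx\ge(1-C\delta)\ell,$$
$$\sum_i\bar W_i^2\le C(\ell v+b^2x)\le C\delta^2\ell^2/x.$$

With probability at least $1-7e^{-x}$, both inequalities hold and $\bar W_i=W_i$ for all $i$. A small enough $\delta$ gives the claim. □

#### A.3.4 Proof of Theorem 4.1: Per-time miss probability

Write $\mathcal E=\mathcal E(n,m)$. Let $c_0\le1/16$ be a constant to be chosen, and suppose $\nu\le c_0\mathcal E$. If $c_0\mathcal E<1$, the claim is trivial with $C\ge e$. Otherwise put $x:=\lceil c_0\mathcal E\rceil\le2c_0\mathcal E$. By (2), $\mathcal E\le2\bar m$, so $1\le x\le\bar m/4$.

Take $j=J\wedge x$ if $J\ge n/\kappa$, and $j=1$ otherwise. Lemma A.3 provides a set $S\in\mathcal S_j$, except with probability at most $e^{-x}+e^{-\max\{J,n/\kappa\}}$. Lemma A.2 with $y=3x$ holds for all members of $\mathcal S_j$, except with probability at most $4^xe^{-3x}\le e^{-x}$.

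These events, and the choice of $S$, depend only on $X_{2\ell+1},\ldots,X_n$. Condition on these observations. The scores in (5) are then those of Lemma A.5, with $\xi_i=\psi(Y_i)-\psi(X_i)$ and $R^2=8\kappa$. By Lemma A.4, $\|\mu\|\ge s/4$.

Using Lemmas A.2 and A.4, together with $\ell\ge\bar m/8$ and $n\ge\bar m$, the left side of (A.4) divided by $\|\mu\|^2$ is at most

$$C\Big(\frac x{\bar ms^2}+\frac{\sqrt{\mathcal N_nx}}{\bar ms^2}+\frac{\sqrt\kappa\,x}{\bar ms}+\frac{\kappa x^2}{\bar m^2s^2}\Big)\le C\sqrt{c_0}.$$

Choose $c_0$ so that this is at most $\delta^2$. Then $\Lambda_S\ge4x>\nu+j\log8$ with conditional probability at least $1-7e^{-x}$. Altogether,

$$\mathbb P(\Lambda\le\nu)\le9e^{-c_0\mathcal E}+e^{-\max\{J,n/\kappa\}}.\qquad\square$$

#### A.3.5 Proofs of Theorem 4.2 and Corollary 4.1

If $d\wedge t_0<4$, then $\mathcal E(n_0,d)\le8$ and the theorem is trivial. Otherwise, let $m\ge2$ be the largest power of two not exceeding $(d\wedge t_0)/2$. Let $t$ be the smallest multiple of $m$ with $t\ge t_0+m$. Then

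$$t_0/2\le t-2m<t_0\le t-m,\qquad t<t_0+(d\wedge t_0).$$

At time $t$ and scale $m$, the test window is therefore entirely post-change. The reference window is entirely pre-change, and its length satisfies $n'\ge n_0/2$.

Since $n'\wedge m\ge(n_0\wedge d)/4$ and $\mathcal N_{n'}\le4\mathcal N_{n_0}$, we have $\mathcal E(n',m)\ge\mathcal E(n_0,d)/64$. On the event $\{D>d\}$, this statistic is at most $\nu_t\le\nu_{2t_0}$. Theorem 4.1 now gives Theorem 4.2.

For the corollary, take $d=C_1d^*\le n_0$ with $C_1\ge1$. Each term of $\mathcal E(n_0,d)$ is then at least $C_1L$. For $C_1$ large, Theorem 4.2 applies and each of its two terms is at most $\beta/2$. □

### A.4 Proofs for Minimax Optimality

#### A.4.1 Auxiliary bounds

All laws below are supported on points $z_1,\ldots,z_M$ from Assumption 4.1. Every $u\in\mathbb R^M$ is interpolated at these points by some $f\in\mathcal H$ with $\|f\|^2\le2|u|^2/K$. Optimizing over $u$ in (2) gives

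$$s^2\ge\sum_i\frac{(Q(z_i)-P(z_i))^2}{P(z_i)+2/\kappa}.\tag{A.5}$$

Also, $\mathcal N$ is at most the number of atoms of $P$.

For two laws $\mathbb P,\mathbb P'$ and an event $E$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2$. Hence

$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{A.6}$$

Randomized tests are covered by appending their independent randomness to the data.

#### A.4.2 Proof of Theorem 4.3: Lower bounds

Put $x:=\bar ms_0/\sqrt\kappa$. Let $\epsilon\le1/40$ be a universal constant, fixed in Case 3.

**Case 1: $x\le(1+\mathcal E^*)/\epsilon$.** Let

$$P:=(1-1/\kappa)\delta_{z_1}+\kappa^{-1}\delta_{z_2},\qquad Q:=(1-q)P+q\delta_{z_2},\qquad q:=4s_0/\sqrt\kappa\le1/2.$$

By (A.5), $s^2\ge q^2\kappa/12\ge s_0^2$, so $(P,Q)\in\mathcal C(s_0,N)$. Moreover $Q\ge e^{-2q}P$. Comparing $(P,Q)$ with the null pairs $(P,P)$ and $(Q,Q)$ gives

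$$\beta\ge e^{-2qm}(1-\alpha),\qquad\alpha\ge e^{-2qn}(1-\beta).$$

Since $q\bar m=4x$, this proves (a), (b), and also (c) when $m>n$.

For (c) with $m\le n$, convexity gives $\mathrm{KL}(Q\|P)\le q\log\kappa$, so (A.6) yields $\alpha\ge\frac14\kappa^{-8x}$. The second assertion of (c) is vacuous in this case, once its constant exceeds $1/\epsilon$.

In the remaining cases, $x\ge1/\epsilon$ and $\mathcal E^*\le\epsilon x$. It suffices there to prove

$$\alpha\le\tfrac14\ \Rightarrow\ \beta\ge ce^{-C\mathcal E^*},\qquad\beta\le\tfrac14\ \Rightarrow\ \alpha\ge ce^{-C\mathcal E^*}.\tag{A.7}$$

**Case 2: either $\mathcal E^*=\bar ms_0^2$, or $n\ge\kappa$ and $\mathcal E^*=\bar m^2s_0^4/N$.** Then $\mathcal E^*\ge s_0x$ or $\mathcal E^*\ge s_0^2x^2$, so $s_0\le\epsilon$. We use the perturbations of Paninski (2008).

Let $r:=\lfloor N/2\rfloor$ and $\theta:=2s_0$, and let $U$ be uniform on $r$ pairs of points. For $\sigma\in\{\pm1\}^r$, let $V_\sigma$ give masses $(1\pm\sigma_i\theta)/(2r)$ to the two points of pair $i$. By (A.5) and $2r\le\kappa$, both $(U,V_\sigma)$ and $(V_\sigma,U)$ have $s^2\ge\theta^2/4$, so both lie in $\mathcal C(s_0,N)$.

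Under $\mathbb P_0$, draw both windows from $U$. Under $\mathbb P_1$, draw $\sigma$ uniformly, the shorter window from $V_\sigma$, and the other window from $U$. Both $\mathrm{KL}(U\|V_\sigma)$ and $\mathrm{KL}(V_\sigma\|U)$ are at most $\theta^2$. By convexity, both divergences between $\mathbb P_0$ and $\mathbb P_1$ are at most $\bar m\theta^2$.

They are also at most $C\bar m^2\theta^4/r$. In one direction, the inequality $\mathrm{KL}\le\log\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2$ gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log\mathbb E_{\sigma,\sigma'}\big(1+\theta^2\langle\sigma,\sigma'\rangle/r\big)^{\bar m}\le\bar m^2\theta^4/(2r).$$

In the other direction, condition on the pair containing each observation of the shorter window. This information has the same law under both hypotheses, and given it the pairs are independent. Consider a pair holding $w$ observations whose signs sum to $\Xi$. Its likelihood ratio is $\cosh(u\Xi)/(\cosh u)^w$, where $u:=\operatorname{artanh}\theta\le2\theta$.

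This ratio equals one for $w\le1$. For $w\ge2$, use $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, together with $\mathbb E_0\Xi^2=w$ and $\mathbb E_0\Xi^4\le3w^2$. The pair contributes at most $w^2u^4/4\le w(w-1)u^4/2$. Averaging over $w$ and summing over pairs gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\bar m^2u^4/(2r)$.

Both divergences are thus at most $C\mathcal E^*$, and (A.6) gives (A.7).

**Case 3: $n<\kappa$ and $\mathcal E^*=\bar m^2s_0^4/N_n$.** We hide the change among atoms of mass of order $1/n$, as in lower bounds for discrete closeness testing (Chan et al., 2014; Bhattacharya & Valiant, 2015). In this case, $c$ and $C$ do not depend on $\epsilon$.

Let $N':=N\wedge n$ and $b_0:=n^2s_0^2/\kappa$, so that $\mathcal E^*=x^2b_0/N'$. Then

$$x\le x^2\le b_0\le\epsilon^2N',\qquad x\le\bar m.$$

Set $a:=N'/4$, $b:=384b_0\le N'/4$, and $\omega:=m/n$.

*Construction.* Let $U$ be uniform on $M$ points, with $M$ large. Draw a $\mathrm{Poisson}(a)$ number of shared atoms and an independent $\mathrm{Poisson}(b)$ number of new atoms, all at i.i.d. locations from $U$. Define the finite measures

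$$\tilde P:=3nU+\sum_{\text{shared}}\delta_z,\qquad\tilde Q:=(3n-be^{-\omega})U+\sum_{\text{shared}}\delta_z+\sum_{\text{new}}\delta_z,$$

and let $P,Q$ be their normalizations. Under $\mathbb P_1$, we observe two conditionally independent Poisson processes with intensities $\tilde P$ and $\omega\tilde Q$. Under $\mathbb P_0$, the intensities are $\tilde P$ and $\omega\tilde P$.

If the processes contain at least $n$ and $m$ points, order each at random and apply the test to the first $n$ and $m$ points. Given the intensities and the sizes, these are i.i.d. samples from the normalized laws. The total intensities are at least $3n$ and $2m$. So there are too few points with probability at most $Ce^{-cx}$, under either hypothesis.

*Membership in the class.* For $M$ large, Poisson tail bounds show that the following hold except with probability $Ce^{-cx}$:

- there are at most $N'/2$ shared atoms;
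- there are between $b/2$ and $2b$ new atoms;
- all atom locations are distinct.

On this event $\tilde Q$ has mass at most $4n$. Each new atom then has $Q$-mass at least $1/(4n)$ and $P$-mass at most $1/M$. For $M\ge8n\vee\kappa$, (A.5) gives

$$s^2\ge\frac b2\cdot\frac{(8n)^{-2}}{3/\kappa}=s_0^2.$$

Moreover, $T_P$ is bounded above by $T_U$ plus a positive operator of rank at most $N'/2$, and $\|T_U\|_{\rm HS}^2\le4K^2/M$. By Weyl's inequality, $\mathcal N\le N'/2+4\kappa^2/M\le N$ for $M\ge4\kappa^2$. Since $P$ charges all $M$ points, $(P,Q)\in\mathcal C(s_0,N)$.

*Divergences.* Group the observed points into clusters. The points emitted by one atom form a cluster, and each point emitted by the $U$-component forms its own cluster. A cluster has type $(i,j)\neq(0,0)$ if it has $i$ points in the first process and $j$ in the second.

By Poisson marking, the numbers of clusters of the different types are independent Poisson variables. Given these numbers, cluster locations are i.i.d. from $U$ under both hypotheses. By data processing, it suffices to compare the counts.

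Let $\pi_j:=e^{-\omega}\omega^j/j!$. Types with $i\ge1$ have the same mean under both hypotheses. So does type $(0,1)$: the new atoms add $b\omega e^{-\omega}$ to its mean, and the reduced weight of $U$ removes the same amount. For $j\ge2$, type $(0,j)$ has mean $ae^{-1}\pi_j$ under $\mathbb P_0$ and $(ae^{-1}+b)\pi_j$ under $\mathbb P_1$.

For Poisson laws with means $u_0\le u_1$, the two divergences sum to $(u_1-u_0)\log(u_1/u_0)\le(u_1-u_0)^2/u_0$. Also, $\sum_{j\ge2}\pi_j\le1\wedge\omega^2=\bar m^2/n^2$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{eb^2}a\cdot\frac{\bar m^2}{n^2}\le C\,\frac{b_0x^2}{N'}=C\mathcal E^*.$$

*Conclusion.* Suppose $\alpha\le1/4$. Let $E$ be the event that there are enough points and the test accepts the null. For $\epsilon$ small, $\mathbb P_0(E)\ge3/4-Ce^{-cx}\ge1/2$, whereas $\mathbb P_1(E)\le\beta+Ce^{-cx}$. By (A.6),

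$$\beta\ge\tfrac14e^{-C\mathcal E^*}-Ce^{-cx}.$$

Since $x\ge(1+\mathcal E^*)/\epsilon$, a small universal $\epsilon$ makes the second term at most half of the first. This proves the first implication in (A.7). The second follows in the same way, using the event that there are enough points and the test rejects, with $\mathbb P_0$ and $\mathbb P_1$ exchanged. □

#### A.4.3 Proof of Corollary 4.2: Minimax delay

For (a), consider the test that rejects when $\tau\le t_0+d+1$. It uses $n=t_0$ pre-change and $m=d+1$ post-change observations, and its miss probability is $\mathbb P(D>d)$.

If $d\ge t_0$, the first claim is immediate. Otherwise, Theorem 4.3(b) gives $\mathcal E^*(t_0,d+1)\ge c\log(1/\beta)$ for $\beta$ below a universal constant. Solving this inequality for each of the three terms of $\mathcal E^*$ gives $\min\{t_0,d+1\}\ge c\,d_\beta$. If the UFAP is at most $\beta$, Theorem 4.3(a) gives the same inequality for every $d$, which proves the second claim.

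For (b), either calibration gives $\nu_{2t_0}\le C\log(1/\beta)$. By (3), $d^*\le Cd_\beta$ throughout the class, and Corollary 4.1 applies. □
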